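# CAN LOSS WEIGHTS REPLACE THE PRECONDITIONER? SHARP RATES FOR OPERATOR NETWORKS WITH VARIATIONAL LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Operator networks with a variational loss train slowly when the stiffness matrix has a large condition number $\kappa$. Two remedies are in use: preconditioning, and reweighting the entries of the residual during training. We ask how much the weights can achieve alone. For finite element discretizations of elliptic problems in any dimension, and networks in the kernel regime, we determine up to constants the least number of gradient steps that halves the solution error. Let $\omega$ bound the step size times the smoothness constant of the weighted loss. The answer is $\kappa^2$ for fixed $\omega<2$, $\kappa$ at $\omega=2$, and $\kappa^{1/2}$ for every $\omega>2$. The lower bounds hold for every adaptive weighting rule. The upper bounds use plain gradient descent with periodic weights chosen before the forcing terms are seen. In two dimensions, $O(\kappa^{1/2})$ such steps reach the exact discrete solution.

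## 1 INTRODUCTION

The Finite Element Operator Network (Lee et al., 2023) and the Legendre–Galerkin network (Choi et al., 2023) predict the coefficients of a PDE solution in a fixed basis. They need no labeled data, because they minimize the squared residual of the Galerkin system $A\alpha=g$. Squaring the residual also squares the condition number. On a mesh of size $h$ we have $\kappa=\kappa(A)\asymp h^{-2}$, so the loss has condition number of order $h^{-4}$.

The paper *Understanding Optimization of Operator Networks with Variational Loss for Solving PDEs*, cited below as [ON], studies gradient descent (GD) on this loss. Its step size is $\omega/\gamma$, where $\gamma$ is a smoothness constant and $\omega\le2$. The relative progress it guarantees per step is at most of order $\omega(2-\omega)\kappa^{-2}$. It recommends preconditioning, and it proposes time-dependent weights, one for each sample and basis function. However, its weight matrices contain the factor $(A^\top)^{-1}$, and its experiments always pair them with a preconditioner.

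This leaves a basic question open: **how fast can GD become if only diagonal weights are allowed?** Fixed weights cannot improve the order of the condition number (van der Sluis, 1969). Chebyshev steps and momentum give $O(\kappa)$ iterations, which to our knowledge is the best previous general guarantee for gradient methods on this loss without a nondiagonal preconditioner. Our contributions are the following.

- We find the optimal number of steps for every $\omega\ge1$. It has order $h^{-2}+(2-\omega)h^{-4}$ for $\omega\le2$, and order $h^{-1}$ for $\omega>2$.
- We attain the first rate with an explicit periodic mask on the residual. At the stability limit it matches momentum, although the distance to the solution in parameter space never increases.
- Just beyond that limit, we attain the fourth root of the condition number of the loss. In dimension $d\ge2$, we prove that step-size and momentum schedules cannot do this.
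- In two dimensions we obtain exact termination in $O(h^{-1})$ steps, for a system with about $h^{-2}$ unknowns. This is optimal.

## 2 PRELIMINARY

We first describe the network and then the weighted loss. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### 2.1 NEURAL NETWORKS

We use the fully connected architecture of [ON]. For an input $\alpha^{(0)}=\xi$ and hidden width $m$,
$$
\alpha^{(l)}=\phi\big(W^{(l)}\alpha^{(l-1)}/\sqrt{m_{l-1}}\big),\qquad f(\xi)=\alpha^{(L)}/\sqrt m,\qquad \widehat\alpha(\xi)=Vf(\xi)\in\mathbb R^N .
$$
For training inputs $\xi_1,\dots,\xi_M$, write $f_j=f(\xi_j)$, $F=[f_1,\dots,f_M]$ and $G=F^\top F$. We train $V$ with the features fixed. Section 3.3 treats training of all layers.

### 2.2 OPERATOR NETWORK WITH THE WEIGHTED VARIATIONAL LOSS

Consider
$$
-\operatorname{div}(a\nabla u)+\nu u=g\quad\text{in }(0,1)^d,\qquad u=0\quad\text{on the boundary}.
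$$
We use piecewise linear elements on the standard (Kuhn) triangulation with $h=1/(n+1)$. The interior nodes are indexed by $\mathcal N=\{1,\dots,n\}^d$, so $N=n^d$. Vectors on $\mathcal N$ are extended by zero.

On each simplex, every partial derivative is a difference quotient along an axis edge. Hence the stiffness matrix, multiplied by $h^{2-d}$, has the form
$$
A=A_0+h^2A_1,\qquad \langle A_0x,x\rangle=\sum_{\text{axis edges }\{i,k\}}a_{ik}(x_i-x_k)^2. \tag{1}
$$
Here $a_{ik}$ is the mean of $a$ over the simplices containing the edge. The matrix $A_1\succeq0$ has bounded entries, which vanish when $|i-k|>1$. Distances between nodes are always taken in the maximum norm.

Let $g_1,\dots,g_M$ be the load vectors. At step $t$ we choose diagonal matrices $D_{j,t}=\operatorname{diag}(d_{ij,t})$, which absorb the step size, and set
$$
\mathcal L_t(V)=\frac12\sum_{j=1}^M\sum_{i\in\mathcal N}d_{ij,t}\,(AVf_j-g_j)_i^2,\qquad V_{t+1}=V_t-\nabla\mathcal L_t(V_t). \tag{2}
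$$
We measure progress by
$$
\mathcal E_t=\Big(\sum_{j}\|V_tf_j-A^{-1}g_j\|^2\Big)^{1/2}.
$$
After scaling, this is equivalent to the $L^2$ distance from the finite element solutions.

## 3 OPTIMAL WEIGHTING

We determine the best possible rate of (2), compare it with preconditioning and momentum, and extend it to wide networks.

### 3.1 THE OPTIMAL NUMBER OF STEPS

**Assumption 1** (Coefficients). *The scalar function $a$ is Lipschitz and bounded below by a positive constant. The function $\nu$ is bounded and nonnegative. The mesh size is below a threshold depending only on $a$, $\nu$ and $d$.*

**Assumption 2** (Features). *The matrix $G$ is positive definite.*

Both assumptions are in force throughout. Unless stated otherwise, constants $c,C>0$ depend only on $a,\nu,d,M$ and $\kappa(G)$. A subscript indicates further dependence.

**Definition 3.1.** *A weight schedule is $\omega$-admissible if $d_{ij,t}\ge0$ and $\|\nabla^2\mathcal L_t\|\le\omega$ for all $i,j,t$. For $\omega\ge1$, put*
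$$
T_\omega(h)=\begin{cases}h^{-2}+(2-\omega)h^{-4},&1\le\omega\le2,\\ h^{-1},&\omega>2.\end{cases}
$$

We begin with two lower bounds. In each, a single instance defeats all schedules. The bounds therefore cover adaptive rules, even those that know the solution.

**Lemma 3.2.** *Let $1\le\omega\le2$. For every $V_0$ there are loads with $\mathcal E_0=1$ such that every $\omega$-admissible schedule has $\mathcal E_t\ge3/4$ for $t\le cT_\omega(h)$.*

**Lemma 3.3.** *For every $V_0$ there are loads with $\mathcal E_0=1$ such that every schedule of real weights has $\mathcal E_t\ge3/4$ for $t\le c/h$.*

*Proof.* See Appendix B.2. ∎

For the upper bounds, consider first one sample with $\|f_1\|=1$. Its error evolves by $e\mapsto(I-AD_tA)e$, and admissibility means $D_t\succeq0$ and $\|AD_tA\|\le\omega$.

**Lemma 3.4.** *For $1\le\omega\le2$, some product of at most $CT_\omega(h)$ such steps has norm at most $1/2$.*

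**Lemma 3.5.** *For $\omega>2$, some product of at most $C_\omega/h$ such steps has norm at most $1/2$.*

*Proof.* See Appendices B.3 and B.4. ∎

Together these lemmas give the main result.

**Theorem 3.6** (Optimal weighting of the variational loss). *Let $\omega\ge1$.*

*(i) There is an $\omega$-admissible schedule of period $T\le CT_\omega(h)$, depending only on $A$, $G$ and $\omega$, such that for all loads and all $V_0$,*
$$
\mathcal E_{kT}\le2^{-k}\mathcal E_0,\qquad k\ge0 .
$$
*The constant $C$ depends on $\omega$ only when $\omega>2$.*

*(ii) For every $V_0$ there are loads with $\mathcal E_0=1$ such that every $\omega$-admissible schedule has $\mathcal E_t\ge3/4$ for $t\le cT_\omega(h)$.*

*Proof.* See Appendix B.5. ∎

The weights in (i) can be made strictly positive. Double the period and take a convex combination with a sufficiently small share of uniform admissible weights.

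### 3.2 COMPARISON WITH PRECONDITIONING AND MOMENTUM

In terms of the condition number, Theorem 3.6 reads as follows.

| Step size times smoothness constant | Optimal number of steps to halve the error |
|---|---|
| fixed $\omega<2$ | $\Theta(\kappa^2)$ |
| $\omega=2$ | $\Theta(\kappa)$ |
| fixed $\omega>2$, or unrestricted | $\Theta(\kappa^{1/2})$ |

The first row shows that the factor $\kappa^{-2}$ in [ON] cannot be improved by any diagonal weighting at ordinary step sizes. This includes the algorithm of [ON] once its factor $(A^\top)^{-1}$ is removed. The last row shows that weights never give the mesh-independent step count of the exact preconditioner $A^{-1}$. In the plane, however, $O(1/h)$ weighted steps already perform an exact solve.

**Theorem 3.7** (Exact termination). *Let $d=2$ and $\omega>2$. There is an $\omega$-admissible schedule of length $T\le C_{\omega,G}/h$, depending only on $A$, $G$ and $\omega$, such that $\mathcal E_T=0$ for all loads and all $V_0$.*

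*Proof.* See Appendix B.6. ∎

These rates require weights that vary from node to node. With uniform weights and one sample, any predetermined schedule of step sizes and momenta gives $e_T=P(A^2)e_0$, where $P(0)=1$ and $\deg P\le T$.

**Proposition 3.8.** *Let $a\equiv1$ and $\nu\equiv0$. If $P(0)=1$ and $\|P(A^2)\|\le1/2$, then $\deg P\ge c\,h^{-2+2^{1-d}}$. For $d\ge2$ this is at least $c\,h^{-3/2}$.*

*Proof.* See Appendix B.7. ∎

### 3.3 RELATION TO THE NTK REGIME

Suppose that the inputs are bounded, $\phi$ is smooth and 1-Lipschitz, and $\|W^{(l)}_0\|=O(\sqrt m)$, as in [ON]. At fixed depth, the chain rule shows that the derivative of $F$ in the hidden weights $W$ is $O(m^{-1/2})$ near $W_0$. The next statement therefore applies to sufficiently wide networks.

**Proposition 3.9.** *Fix $A,\omega,M$ and $R\ge1$. There is $\beta>0$ with the following property. Suppose that initially $R^{-1}I\preceq G\preceq RI$, $\|V_0\|\le R$ and $\mathcal E_0\le R$. Suppose also that $F(W)$ is $C^1$, with derivative of norm at most $\beta$, on the unit ball about $W_0$. Then Theorem 3.6 holds for GD on all layers, with $(2/3)^k$ in (i) and $2/3$ in (ii). Admissibility refers to the initial features.*

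*Proof.* See Appendix B.8. ∎

The weights of [ON] are designed to keep a quantity $q_t$ away from zero. With fixed features,
$$
q_t=\frac{\|(\nabla\mathcal L_t)F\|_F^2}{M\|\nabla\mathcal L_t\|_F^2}\in\Big[\frac{\lambda_{\min}(G)}M,\frac{\lambda_{\max}(G)}M\Big]
$$
for all weights, because the rows of the gradient lie in the span of the features. The acceleration found here is thus invisible to $q_t$.

## 4 TWO WEIGHT ALGORITHMS

We describe the schedules for one sample with $\|f_1\|=1$. Several samples are handled one after another. Write $B=A^2$, and let $b_0(s)$ and $b_1(s)$ be the lowest and second-lowest binary digits of $s \bmod 4$.

**Algorithm 1** (for $1\le\omega\le2$).

1. Give node $i$ the color $(b_0(i_1),\dots,b_0(i_d),b_1(i_1),\dots,b_1(i_d))$.
2. Set $\tau=\max\{2/\omega-1,\,h^2\}$.
3. Visit the $4^d$ colors in lexicographic order, taking one gradient step for each. Use weight $2/((1+\tau)B_{ii})$ on nodes of the current color and zero elsewhere.
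4. Repeat step 3.

This is successive overrelaxation (SOR) for $A^2$ in a particular order. For each displacement $v$ in the stencil, node $i$ precedes $i+v$ exactly half of the time. The resulting cancellation is what allows acceleration, although the graph of $A^2$ is not bipartite.

**Algorithm 2** (for $\omega>2$).

1. Cut the grid into cells of bounded size, separated by a thin skeleton.
2. Make the residual vanish inside every cell.
3. Use some of the emptied residual entries as memory. In that memory, run Chebyshev iteration twice for the Schur complement of $A$ on the skeleton.
4. Apply the resulting correction on the skeleton, and empty the cells again.

When $\omega>2$, a weighted step can expand the error in one direction. We show that products of such steps realize every bounded local linear operation, so Algorithm 2 consists entirely of steps of the form (2). Each Chebyshev run sees a condition number of at most $\kappa$, rather than $\kappa^2$, and takes $O(\kappa^{1/2})$ steps. Each weight is determined by nearby entries of $A$ and by bounds on its spectrum. No global solve is needed to construct the schedule.

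## 5 CONCLUSION AND LIMITATIONS

Diagonal loss weights cannot change the mesh dependence of GD at step sizes bounded away from the stability limit. At the limit they match momentum. Beyond it they reach the bound imposed by the speed at which information crosses the mesh.

Our results concern training error for self-adjoint problems on uniform meshes in the kernel regime. They do not cover spectral bases or feature learning. The width required in Proposition 3.9 depends on $h$, and we have not optimized it or the dependence on the samples. Algorithm 1 is explicit and nonexpansive. For Algorithm 2, the local weights come from a compactness argument, the constants may be large, and the error may grow within a period. We report no experiments and do not analyze rounding. The optimal rate when $\omega\downarrow2$ and $h\to0$ together remains open.

## A RELATED WORKS

**Weights and preconditioners in SciML.** Pointwise adaptive weights are common in physics-informed training (McClenny & Braga-Neto, 2023; Anagnostopoulos et al., 2024). Another line of work improves conditioning by transforming the residual or the parametrization (De Ryck et al., 2024; Bachmayr et al., 2026; Wen et al., 2026). Our question comes from [ON], which combines the two. We know of no earlier determination of the best rate over all weighting rules.

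**Relaxation methods and long steps.** A step with one nonzero weight is a relaxed Kaczmarz step, and a sweep of such steps is SOR for $AA^\top$ (Björck & Elfving, 1979). Young (1954) proved square-root acceleration of SOR for consistently ordered matrices, a class that does not contain our $A^2$. Parter (1959) treated biharmonic problems by block methods, whose line solves are not diagonal weights. The general reordering bounds of Oswald & Zhou (2017) are linear in $\kappa(A^2)$. Scalar long-step schedules, classical or recent (Altschuler & Parrilo, 2025), fall under Proposition 3.8.

**Borrowed tools.** Lemma 3.2 resembles the hybrid argument of Bennett et al. (1997). Our passage from a resolvent bound to decay is a discrete version of the argument in Wei (2021). Lemma B.3 uses standard controllability ideas (Jurdjevic & Sussmann, 1972). The solvers that we encode in the weights are classical: static condensation, Chebyshev iteration (Golub & Varga, 1961), nested dissection (George, 1973) and systolic multiplication (Kung & Leiserson, 1979).

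## B PROOFS

### B.1 PROPERTIES OF THE STIFFNESS MATRIX

Let $\psi_i$ be column $i$ of $A$, so that $B_{ik}=\langle\psi_i,\psi_k\rangle$. Let $\nabla x$ collect the differences of $x$ along axis edges. Let $\nabla^2x$ collect the second differences whose stencils lie in $\{0,\dots,n+1\}^d$.

**Lemma B.1.**

*(a) We have $\langle Ax,x\rangle\asymp\|\nabla x\|^2$, $\lambda_{\min}(A)\asymp h^2$ and $\|\psi_i\|\asymp\|A\|\asymp1$. If $x$ is supported in a box of side $s$, then $\|Ax\|\ge cs^{-2}\|x\|$.*

*(b) We have $B_{ik}=0$ if $|i-k|\ge3$, and $B_{ik}\le-c$ if $i,k$ are axis neighbors. If $|u|\le2$ and $i$ is at distance more than 10 from the boundary, then $|B_{i+u,k+u}-B_{ik}|\le Ch$.*

*(c) We have $\|\nabla^2x\|\le C\|Ax\|$.*

*Proof.* Part (a) follows from (1) and the discrete Poincaré inequality $\|x\|\le s\|\nabla x\|$. For the upper bound on $\lambda_{\min}$, test with the vector $\prod_\mu\sin(\pi hi_\mu)$.

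For (b), note that $B=A_0^2+O(h^2)$ entrywise. Axis neighbors have no common axis neighbor, so
$$(A_0^2)_{ik}=-a_{ik}\big((A_0)_{ii}+(A_0)_{kk}\big)\le-c.$$
The other claims follow from the stencil of $A$ and the Lipschitz continuity of $a$.

For (c), let $\Delta$ be the matrix $A_0$ for $a\equiv1$. Expansion in sines gives $\|\nabla^2x\|\le\|\Delta x\|$. The vector with entries $(Ax)_i-a(hi)(\Delta x)_i$ has norm at most $Ch\|\nabla x\|$. Finally,
$$\|\nabla x\|^2\le C\|Ax\|\|x\|\le Ch^{-1}\|Ax\|\|\nabla x\|,$$
so $h\|\nabla x\|\le C\|Ax\|$. ∎

Let $V^*$ be the zero-residual matrix closest to $V_0$, and put $E_t=V_t-V^*$. The rows of $E_t$ lie in the span of the features, $\mathcal E_t=\|E_tF\|_F$, and
$$
E_{t+1}=E_t-\mathcal H_tE_t,\qquad \mathcal H_tE=\sum_jAD_{j,t}AEf_jf_j^\top .
$$
For nonnegative weights, the Hessian $\mathcal H_t$ is a sum of positive semidefinite rank-one operators. Admissibility therefore implies
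$$
d_{ij,t}\|\psi_i\|^2\|f_j\|^2\le\omega. \tag{3}
$$

### B.2 PROOFS OF LEMMAS 3.2 AND 3.3

Fix a unit eigenvector $u$ of $FF^\top$ with eigenvalue $\lambda>0$. Then $\|EF\|_F\ge\sqrt\lambda\,\|Eu\|$, with equality when $E=eu^\top$. Any initial error $E_0=eu^\top$ is realized by the loads $g_j=A(V_0-E_0)f_j$. By scaling, it suffices in each lemma to find $e\ne0$ such that $\|E_Tu\|\ge\frac34\|e\|$ for all $T$ in the stated range.

*Proof of Lemma 3.2.* Let $e$ be a unit eigenvector for $\lambda_{\min}(A)$. By (3), $\langle E_0,\mathcal H_tE_0\rangle\le Ch^4$ for every $t$. Put $s_t=\langle E_t,\mathcal H_tE_t\rangle^{1/2}$. Since $0\preceq\mathcal H_t\preceq\omega I$,
$$
\|E_{t+1}\|_F^2\le\|E_t\|_F^2-(2-\omega)s_t^2 .
$$
Hence $s_t^2\le2$ and $(2-\omega)\sum_ts_t^2\le1$. Cauchy–Schwarz for the form $\mathcal H_t$ gives $\langle E_0,E_t-E_{t+1}\rangle\le Ch^2s_t$. Summing over $t<T$,
$$
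\|E_Tu\|\ge\langle E_0,E_T\rangle\ge1-Ch^2\min\Big\{T,\sqrt{T/(2-\omega)}\Big\},
$$
where the second entry is infinite if $\omega=2$. The right side is at least $3/4$ for $T\le cT_\omega(h)$. ∎

*Proof of Lemma 3.3.* Let $v$ be the unit vector proportional to $\prod_\mu\sin(\pi hi_\mu)$. Put $\ell=\lfloor\delta/h\rfloor$ and $\Gamma=\{i:\ell\text{ divides }i_1\}$. Let $w$ be the $A$-orthogonal projection of $v$ onto the vectors vanishing on $\Gamma$. Then $\langle Aw,w\rangle\le\langle Av,v\rangle\le Ch^2$. The Poincaré inequality in the first coordinate gives
$$\|w\|\le\ell\|\nabla w\|\le C\delta\le0.1$$
for a small constant $\delta$. Take $e=v-w$, so that $\|e\|\le1.1$ and $Ae$ is supported on $\Gamma$.

Whatever the weights, one step enlarges the joint support of the residuals by at most distance 2. Hence rows of $E_T$ at distance more than $2T$ from $\Gamma$ equal those of $E_0$. The other rows occupy at most $(4T+1)n/\ell$ slices $\{i_1=\text{const}\}$. Each slice contributes at most $2h$ to $\|v\|^2$. For $\ell\ge100$ and $T\le\ell/100$, their total contribution is at most $0.1$. Thus
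$$\|E_Tu\|\ge\sqrt{0.9}-0.1\ge\tfrac34\|e\|. \qquad ∎$$

### B.3 PROOF OF LEMMA 3.4

Write $B=B_\circ+B_<+B_<^\top$. Here $B_\circ$ is diagonal, and $B_<$ keeps the entries $B_{ik}$ for which $k$ precedes $i$ in Algorithm 1. Put $K=B_<-B_<^\top$. The following estimate is the reason for our ordering.

**Lemma B.2.** *For all real or complex vectors $x,y$,*
$$
|\langle Kx,y\rangle|\le C\big(\|Ax\|\|y\|+\|x\|\|Ay\|\big).
$$

*Proof.* It suffices to treat real vectors. For $0<|v|\le2$ and $i\in\mathbb Z^d$, let $s_v(i)=1$ if $i+v$ precedes $i$, and $s_v(i)=-1$ otherwise. Define
$$
\Phi_v(i)=B_{i,i+v}\big[(x_{i+v}-x_i)y_i-x_i(y_{i+v}-y_i)\big],
$$
with $\Phi_v(i)=0$ unless both nodes lie in $\mathcal N$. By antisymmetry,
$$\langle Kx,y\rangle=\tfrac12\sum_v\sum_is_v(i)\Phi_v(i).$$

If $v$ has an odd coordinate, let $\mu$ be the first one. The colors of $i$ and $i+v$ first differ in the digit $b_0(i_\mu)$, so shifting $i_\mu$ by one reverses $s_v$. Otherwise, let $\mu$ be the first coordinate with $v_\mu=\pm2$. The colors first differ in $b_1(i_\mu)$, so shifting $i_\mu$ by two reverses $s_v$. In either case there is a shift $u$, with $|u|\le2$, such that
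$$
\sum_is_v(i)\Phi_v(i)=\frac12\sum_is_v(i)\big(\Phi_v(i)-\Phi_v(i+u)\big).
$$

Let $[\,\cdot\,]$ denote the Euclidean norm over the ball of radius 20 about $i$. If $i$ is an interior node at distance more than 10 from the boundary, the product rule and Lemma B.1(b) give
$$
|\Phi_v(i)-\Phi_v(i+u)|\le C\big([\nabla^2x][y]+[\nabla x][\nabla y]+[x][\nabla^2y]+h[\nabla x][y]+h[x][\nabla y]\big).
$$
Within distance 10 of the boundary, each relevant value of $x$ or $y$ is a sum of boundedly many first differences, by the zero boundary condition. There both $|\Phi_v(i)|$ and $|\Phi_v(i+u)|$ are at most $C[\nabla x][\nabla y]$.

Now sum over $i$, using Cauchy–Schwarz, Lemma B.1(c) and $h\|x\|\le\|\nabla x\|$. The only term not already of the required form satisfies
$$
\|\nabla x\|\|\nabla y\|\le C\big(\|Ax\|\|x\|\|Ay\|\|y\|\big)^{1/2}\le C\big(\|Ax\|\|y\|+\|x\|\|Ay\|\big). \qquad ∎
$$

*Proof of Lemma 3.4.* Distinct nodes of one color are at distance at least 4, so their vectors $\psi_i$ are orthogonal. Each step of Algorithm 1 therefore has $\|AD_tA\|\le2/(1+\tau)\le\omega$.

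Write $e=Ax$, so that a step reads $x\mapsto x-D_tBx$. Let $S$ be the map of one sweep on $x$, and put $\delta=x-Sx$. The sweep equations are $\big(\frac{1+\tau}2B_\circ+B_<\big)\delta=Bx$, or
$$
(\tau B_\circ+B+K)\delta=2Bx. \tag{4}
$$
Pairing with $\delta$ and taking real parts yields
$$
\|Ax\|^2-\|ASx\|^2=\tau\langle B_\circ\delta,\delta\rangle. \tag{5}
$$

*A resolvent bound.* Put $\rho=h^4/\tau\le h^2$. We claim that, for a small constant $\varepsilon>0$,
$$
\|A(z-S)x\|\ge\varepsilon\rho\|Ax\|\qquad\text{for all }|z|=1,\ x\in\mathbb C^N. \tag{6}
$$
Suppose instead that $\|Ax\|=1$ and that $y=(z-S)x$ has $\|Ay\|<\varepsilon\rho$. Then $\|x\|\le Ch^{-2}$ and $\|y\|\le C\varepsilon$. Since $\|ASx\|\ge1-\varepsilon\rho$, identity (5) gives
$$
\|\delta\|\le C\sqrt\varepsilon\,h^2/\tau\le C\sqrt\varepsilon .
$$
From $\delta=(1-z)x+y$ we get $|1-z|\|x\|\le C\sqrt\varepsilon$. Consequently
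$$
\|A\delta\|\|x\|\le(|1-z|+\varepsilon\rho)\|x\|\le C\sqrt\varepsilon .
$$
Pair (4) with $x$ and apply Lemma B.2:
$$
2\le C\tau\|\delta\|\|x\|+\|A\delta\|+C\big(\|A\delta\|\|x\|+\|\delta\|\big)\le C\sqrt\varepsilon .
$$
This is impossible for small $\varepsilon$, which proves (6).

*From the resolvent to decay.* Let $x_t=S^tx_0$, $w_t=\max\{0,k-|t-k|\}$ and $X(z)=\sum_{t\ge0}w_tx_tz^{-t}$. Then
$$
(z-S)X(z)=\sum_{t\ge0}(w_{t+1}-w_t)x_{t+1}z^{-t}.
$$
Apply (6) to $X(z)$, square, and integrate over the unit circle. By (5), $\|Ax_t\|$ is nonincreasing. Since $\sum w_t^2\ge2k^3/3$, Parseval's identity gives
$$
\varepsilon^2\rho^2\,\tfrac23k^3\|Ax_{2k}\|^2\le2k\|Ax_0\|^2 .
$$
Thus $k=\lceil4/(\varepsilon\rho)\rceil$ halves every error. Finally, $1/\rho=\tau h^{-4}\le T_\omega(h)$. ∎

### B.4 PROOF OF LEMMA 3.5

We first show that steps beyond the stability limit generate all local linear maps.

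**Lemma B.3.** *Let $\omega>2$ and $\delta>0$. Let $u_1,\dots,u_k$ be unit vectors with Gram matrix $\succeq\delta I$, and suppose that the graph of pairs with $|\langle u_i,u_l\rangle|\ge\delta$ is connected. Then every linear map of their span with norm at most $1/\delta$ is a product of at most $C_{k,\delta,\omega}$ maps $I-su_iu_i^\top$ with $0\le s\le\omega$.*

*Proof.* Identify the span with $\mathbb R^k$. Put $X_{il}=u_iu_l^\top$, $c_{il}=\langle u_i,u_l\rangle$ and $R_i(\mu)=I+(\mu-1)X_{ii}$. The permitted maps are those with $\mu\in[1-\omega,1]$. Since $R_i(\mu)R_i(\mu')=R_i(\mu\mu')$ and $1-\omega<-1$, every $R_i(\mu)$ with bounded $\mu$ is a product of boundedly many permitted maps.

The $X_{ii}$ generate the full matrix Lie algebra. Indeed,
$$
[X_{ii},X_{ll}]=c_{il}(X_{il}-X_{li}),\qquad [X_{ii},X_{il}-X_{li}]=X_{il}+X_{li}-2c_{il}X_{ii}.
$$
These give $X_{il}$ for every edge of the graph. The identity $[X_{il},X_{lp}]=X_{ip}-c_{ip}X_{ll}$ then gives all pairs.

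Consider word maps $(t_1,\dots,t_q)\mapsto\prod_pR_{i_p}(e^{t_p})$, each with a base point at which its value is $I$. Concatenating words adds the images of their differentials. Hence one of these images contains all the others. It contains every $X_{ii}$ and is invariant under conjugation by $R_i(e^t)=e^{tX_{ii}}$. It is therefore invariant under brackets with the $X_{ii}$, and equals the full matrix algebra. So some word map is a submersion at its base point.

By the implicit function theorem, this word covers a fixed neighborhood of $I$ with bounded parameters, and continues to do so for all nearby tuples $(u_i)$. The tuples satisfying the hypotheses form a compact set. The neighborhood and the length bound can thus be chosen uniformly.

Since $SO(k)$ is compact and connected, every rotation is a product of bounded length. Conjugating $R_1(\mu)$ by rotations gives a dilation along any direction. By the singular value decomposition, every matrix is a rotation times $k$ such dilations, with factors equal to its singular values up to sign. ∎

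**Local operations.** Call a set of nodes *separated* if its points are at mutual distance at least 3. An admissible step is *simple* if its nonzero weights lie on a separated set. For $Q\subset\mathcal N$, let $\Pi_Q$ be the orthogonal projection onto $\{\psi_i:i\in Q\}^\perp$. It makes the residual $r=Ae$ vanish on $Q$.

By Lemma B.1, Lemma B.3 applies to the normalized $\psi_i$ of any box $Q$ of bounded side, uniformly in $h$. Hence each of the following maps takes boundedly many steps, using one node of $Q$ at a time:

- the projection $\Pi_Q$;
- a *transfer* $e\mapsto e+t\,r_k\psi_i$, where $i,k\in Q$ and $t$ is bounded.

Operations in boxes at mutual distance at least 3 act on orthogonal subspaces. They can therefore run simultaneously through simple steps.

**Memory.** Split a box as $Q=\Gamma\sqcup\mathcal I$. Choose a separated set $\mathcal R\subset\mathcal I$ at distance at least 3 from $\Gamma$, and call its points *registers*. The value of register $i$ is $r_i$. Transfers have two useful properties:

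- If $i\in\mathcal R$, the transfer performs $r_i\leftarrow r_i+tB_{ii}r_k$ and changes no other residual on $\mathcal R\cup\Gamma$.
- If $i\in\Gamma$, the transfer changes no register.

Let $z,z'$ be disjoint arrays of registers. Let $t$ be bounded, and let $X$ be a matrix with bounded entries that links only nodes at bounded distance. Then each instruction
$$
z\leftarrow z+Xr_\Gamma,\qquad z\leftarrow z+Xz',\qquad z\leftarrow tz,\qquad e\leftarrow e-\sum_{i\in\Gamma}(Xz)_i\psi_i \tag{7}
$$
takes $O_\omega(1)$ simple steps inside $Q$. To see this, note that an instruction consists of transfers that do not alter one another's sources. The box of each transfer is within distance 2 of boundedly many others. The transfers can thus be grouped into boundedly many simultaneous batches.

Enough registers are available when $\Gamma$ is thin. Tile $Q$ by boxes with sides between $\ell$ and $2\ell$. Suppose that, within distance 2 of each tile, $\Gamma$ lies in a number of coordinate hyperplanes bounded independently of $\ell$. A tile then has $O(\ell^{d-1})$ points within distance 2 of $\Gamma$, and at least $\lfloor\ell/3\rfloor^d$ points of $3\mathbb Z^d$. For a large constant $\ell$, each point of $\Gamma$ can be given twelve private registers in its own tile.

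**The program.** Given a matrix $Y$ indexed by $\Gamma$, proceed as follows.

1. Apply $\Pi_{\mathcal I}$, obtaining $e'$ with residual $r$. All registers are now zero.
2. Compute $Yr_\Gamma$ in the registers.
3. Subtract $\sum_{i\in\Gamma}(Yr_\Gamma)_i\psi_i$ from the error.
4. Apply $\Pi_{\mathcal I}$ again.

Register operations only add multiples of $\psi_i$ with $i\in\mathcal I$, and the last projection removes these. The output is therefore
$$
\Pi_{\mathcal I}(e'-Ay)\qquad\text{for any }y\text{ supported in }Q\text{ with }y_\Gamma=Yr_\Gamma. \tag{8}
$$

*Proof of Lemma 3.5.* Take $Q=\mathcal N$, and let $\Gamma$ consist of the nodes having a coordinate congruent to 0 or 1 modulo $\ell$. Then $\mathcal I$ is a union of bounded boxes at mutual distance at least 3. So $\Pi_{\mathcal I}$ takes $O_\omega(1)$ steps. In the block order $(\mathcal I,\Gamma)$, define
$$
J=\begin{pmatrix}A_{\mathcal{II}}^{-1}&0\\0&0\end{pmatrix},\qquad H=\begin{pmatrix}-A_{\mathcal{II}}^{-1}A_{\mathcal I\Gamma}\\ I\end{pmatrix},\qquad \Sigma=H^\top AH .
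$$
Block elimination gives
$$
A^{-1}=J+H\Sigma^{-1}H^\top,\qquad AH=\begin{pmatrix}0\\ \Sigma\end{pmatrix}. \tag{9}
$$
The matrix $A_{\mathcal{II}}$ is block diagonal, with blocks $\succeq c\ell^{-2}I$. Hence $H$, $\Sigma$ and $H^\top H$ have bounded norms and link only nodes at bounded distance. Since $\Sigma^{-1}=(A^{-1})_{\Gamma\Gamma}$, the spectrum of $\Sigma$ lies in $[\lambda_{\min}(A),\lambda_{\max}(A)]$.

Chebyshev iteration for $\Sigma u=b$ on this interval starts from $u=p=0$ and repeats
$$
p\leftarrow\beta_tp+\alpha_t(b-\Sigma u),\qquad u\leftarrow u+p,
$$
with $0\le\beta_t\le1$ and $0<\alpha_t\le4/\lambda_{\max}(A)$. After $k$ iterations, $u=\pi(\Sigma)b$ for a polynomial $\pi$ satisfying $\|I-\Sigma\pi(\Sigma)\|\le2e^{-2k/\sqrt\kappa}$ (Golub & Varga, 1961).

Each iteration uses three arrays and boundedly many instructions (7). We run it with $b=r_\Gamma$, replace $b$ by $H^\top Hu$, clear $u$ and $p$, and run it again. This executes the program with
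$$Y=\pi(\Sigma)H^\top H\pi(\Sigma)$$
in $O_\omega(k)$ steps.

Put $Z=J+H\pi(\Sigma)H^\top$. Since $r_{\mathcal I}=0$, we have $Zr=H\pi(\Sigma)r_\Gamma$ and $(Z^2r)_\Gamma=Yr_\Gamma$. By (8), the program applies the matrix
$$
\Pi_{\mathcal I}\big(I-(AZ)(AZ)^\top\big)\Pi_{\mathcal I}.
$$
By (9), $\|I-AZ\|\le\|H\|\,\|I-\Sigma\pi(\Sigma)\|\le1/5$ for some $k=O(\sqrt\kappa)=O(1/h)$. The displayed matrix then has norm at most $2/5+1/25<1/2$. ∎

### B.5 PROOF OF THEOREM 3.6

Part (ii) is Lemma 3.2 or Lemma 3.3.

For (i), let $P_j$ be the orthogonal projection onto $f_j$. On the span of the features, $(I-P_1)\cdots(I-P_M)$ has norm less than one, since a vector whose norm it preserves is orthogonal to every $f_j$. By compactness, this norm is at most some $\theta<1$ depending only on $M$ and $\kappa(G)$.

Repeat the schedule of Lemma 3.4 or 3.5 until its product $S$ has $\|S\|\le(1-\theta)/(2M)$. Run this schedule on sample $j$ alone, with $D_{j,t}=D_t/\|f_j\|^2$. It remains admissible and acts by
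$$
E\mapsto E(I-P_j)+SEP_j .
$$
This map is nonexpansive in the Frobenius norm and differs from $E\mapsto E(I-P_j)$ by at most $\|S\|$. One pass over all samples therefore has norm at most $\theta+M\|S\|\le(1+\theta)/2$. Since
$$\lambda_{\min}(G)\|E_t\|_F^2\le\mathcal E_t^2\le\lambda_{\max}(G)\|E_t\|_F^2,$$
boundedly many passes halve $\mathcal E_t$. ∎

### B.6 PROOF OF THEOREM 3.7

We claim that, for a box $Q$ whose sides are at most $k$ and differ by at most one, $\Pi_Q$ takes $O_\omega(k)$ simple steps inside $Q$. Lemma B.3 covers bounded $k$.

For larger $k$, let $\Gamma$ consist of two horizontal and two vertical strips of thickness two, which split $Q$ as evenly as possible into nine boxes. These have sides at most $k/3$, again differing by at most one. They are at mutual distance at least 3, so $\Pi_{\mathcal I}$ is obtained by treating them simultaneously and recursively.

Run the program of Appendix B.4 with $Y=(B_{QQ}^{-1})_{\Gamma\Gamma}$. Because $r_{\mathcal I}=0$, we may take $y=B_{QQ}^{-1}r_Q$ in (8). The output is then exactly $\Pi_Qe$.

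It remains to compute $Yr_\Gamma$ in $O(k)$ instructions. The set $\Gamma$ is connected and has $O(k)$ nodes. Walking around a spanning tree gives a closed walk of length $q=O(k)$ that visits each node between one and four times. Assign three registers to each position of the walk, for input, shifting and accumulation, and read $r_\Gamma$ into the input array.

Now repeat the following $q$ times: add a chosen multiple of each input entry to the accumulator at its position, and shift the input cyclically by one. Every input passes every accumulator, so this applies any matrix with entries in $[-1,1]$. By Lemma B.1(a), $\|Y\|\le Ck^4\le2^b$ for an integer $b=O(\log k)$. We apply $2^{-b}Y$ and double the result $b$ times.

The worst-case cost thus satisfies
$$T(k)\le2T(k/3)+C_\omega k,$$
which gives $T(k)=O_\omega(k)$. Since $\Pi_{\mathcal N}=0$, the theorem follows for one sample.

For several samples, we simulate each simple step on all samples at once. At an active node $i$, we must multiply the span of the matrices $\psi_if_j^\top$, $1\le j\le M$, by a scalar in $[1-\omega,1]$. Split the samples into the connected components of the graph of $G$. These give orthogonal subspaces, and Lemma B.3 realizes the scalar on each in $C_{\omega,G}$ steps. Different active nodes also give orthogonal subspaces, so they can be treated simultaneously. ∎

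### B.7 PROOF OF PROPOSITION 3.8

The eigenvalues of $A$ are $\sum_{\mu=1}^d\varphi(k_\mu)$, where $\varphi(k)=4\sin^2(\pi kh/2)$ and $1\le k_\mu\le n$. For $x\in[0,1]$, subtracting the largest $\varphi(k)\le x$ with $0\le k\le n$ leaves at most $2\pi h\sqrt x$. Do this $d$ times, and then replace any index 0 by 1 at a cost of $O(h^2)$. This shows that every $x\in[0,1]$ is within $\zeta=Ch^{2-2^{1-d}}$ of an eigenvalue.

Put $k=2\deg P$ and $U(x)=P(x^2)(1-x^2)^k$. Let $|U|$ attain its maximum $U_*\ge1$ over $[-1,1]$ at $x_0\ge0$. On $[-\frac12,\frac12]$ we have $|P(x^2)|\le(4/3)^kU_*$. By Chebyshev's extremal inequality, doubling the interval increases the maximum of a polynomial of degree $k$ by a factor of at most $4^k$. Hence $|P(x^2)|\le(16/3)^kU_*$ on $[-1,1]$, which forces $1-x_0^2\ge3/16$.

For small $h$, there is thus an eigenvalue $\lambda\le0.95$ within $\zeta$ of $x_0$. It satisfies $|U(\lambda)|\le1/2\le U_*/2$. Bernstein's inequality gives $|U'(x)|\le3kU_*/\sqrt{1-x^2}\le10kU_*$ on $[0,0.95]$. Therefore $10k\zeta\ge1/2$. ∎

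### B.8 PROOF OF PROPOSITION 3.9

Let $F_t=F(W_t)$. Let $Z_t$ have columns $z_{j,t}=\widehat\alpha_t(\xi_j)-A^{-1}g_j$, and let $\Psi_t$ have columns $AD_{j,t}Az_{j,t}$. By (3), $\|\Psi_t\|_F\le C_{\omega,R}\,\mathcal E_t$. GD on all layers satisfies
$$
V_{t+1}=V_t-\Psi_tF_t^\top,\qquad \|W_{t+1}-W_t\|\le\beta\|V_t\|\|\Psi_t\|_F,
$$
$$
Z_{t+1}=Z_t-\Psi_tF_t^\top F_t+V_{t+1}(F_{t+1}-F_t).
$$
As long as the hidden weights stay in the unit ball and the output weights have norm at most $R'$, it follows that
$$
Z_{t+1}=Z_t-\Psi_tG+O_{\omega,R,R'}(\beta)\,\mathcal E_t .
$$
Without the last term, this is the fixed-feature recursion. Over any fixed number of steps, the two trajectories therefore differ by $O(\beta)$ times the starting error, uniformly over admissible schedules. For small $\beta$, each step also multiplies the error by at most a constant $C_1\ge1$ independent of $R'$.

For (i), small $\beta$ makes each period contract the error by $2/3$. Hence $\sum_t\mathcal E_t\le3TC_1^TR$ up to any first exit from the region. This bounds the total movement of $V$ independently of $R'$, and bounds that of $W$ by $O_{R'}(\beta)$. Choosing first $R'$ large and then $\beta$ small rules out an exit.

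For (ii), the horizon is finite and $\mathcal E_t\le C_1^t$, so the same choices rule out an exit. For small $\beta$, the deviation from the fixed-feature trajectory is at most $1/12$. This gives $\mathcal E_t\ge2/3$. ∎
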